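\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Contraction, Monotonicity and a Horizon Trichotomy for Identification of Saturating Networks with Random Input Offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which convex constraints on a nonlinear network model allow it to be identified for simulation over arbitrarily long horizons. We consider additive networks of scalar nodes with bounded nonlinearities, in which each column of the Jacobian lies in a compact convex set containing zero. Each node has a bounded additive input, arbitrary apart from a small random offset that is held constant during an experiment. We assume that each strongly connected component either contracts, or has joint spectral radius above one and a positive self-loop. The worst-case number of experiments needed for a fixed small mean simulation error is then bounded, polynomial or exponential in the horizon, and the signs of walks between the non-contracting components decide which. For a strongly connected network, it is bounded if the constraint enforces contraction or, up to sign changes, monotonicity. Otherwise it is exponential for every estimator. In particular, monotone networks need no stability constraint in this setting. All upper bounds in the classification are achieved by a convex program that can be distributed over the network.
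\end{abstract}

\section{Introduction}

A dynamic model is often fitted one step at a time and then used for many steps. A network model is also fitted one node at a time and then used with all feedback loops closed. In this paper we study when this is justified, for networks
\begin{equation}\label{eq:sys}
x_{t+1}=a(x_t)+u_t+h,
\end{equation}
where $x_t\in\R^N$ is the state, $u_t$ is a known input, $h$ is a known constant offset, and the map $a$ is bounded and unknown.

Revay, Umenberger and Manchester \cite{RUM} observed that accurately fitted subsystems can simulate very badly once they are connected. They proposed to impose contraction and/or monotonicity through convex constraints on the columns of the Jacobian. Contraction is known to keep one-step errors from accumulating. This leaves two questions. Does monotonicity give such a guarantee on its own? Could some other constraint do the same job?

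We answer both when the offset is small and random:
\begin{enumerate}
\item for a bounded monotone model, the mean simulation error is at most a constant times a uniform bound on equation error, over any horizon, even if the model is multistable;
\item for a strongly connected network, under the non-degeneracy condition of Assumption~\ref{ass}, any column constraint that permits saturation and enforces neither property requires exponentially many experiments;
\item for general graphs, under the same conditions, there is exactly one further regime, in which the growth is polynomial.
\end{enumerate}

Most of the work is in the lower bounds. They start from an arbitrary constraint, of which only a spectral radius and the signs of some walks are known, and must produce hard systems that satisfy it.

\subsection{Simulation Error of Stable Models}

For a general Lipschitz model, equation error can be amplified exponentially in simulation. Incremental stability prevents this, and is the basis of the convex fidelity bounds in \cite{Meg,TMM}. Stability hypotheses also underlie approximation results for recurrent networks \cite{MH,Bis} and finite-sample identification results \cite{SO}. Such hypotheses exclude switches and other systems that retain a permanent memory of their past.

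\subsection{Monotone Systems}

Solutions of a monotone system can be enclosed between solutions with larger and smaller inputs \cite{AS}. This comparison principle is the basis of interval observers \cite{GRH}, and order preservation has recently been used to certify safety from data \cite{GZJ,AZJ}. An enclosure need not be narrow, however. Monotone neural models are learned in \cite{WGP}, with error bounds that rest on further hypotheses about Lipschitz constants and the distribution of the errors.

We show that the enclosure is narrow on average over the offset. The argument is a quantitative relative of Hirsch's observation that an ordered arc contains few unstable points \cite{Hir}. Shadowing by a system with a nearby parameter appears in \cite{CKY}, and averaging over a small perturbation of worst-case data is the idea of smoothed analysis \cite{ST}.

\subsection{Lower Bounds}

The Vapnik--Chervonenkis dimension of recurrent networks grows with the input length \cite{KS}. For imitation learning, \cite{SPJ} obtains exponential lower bounds by hiding a nonparametric regression problem in a specially chosen system that amplifies the regression error. We follow that plan, together with Assouad's method \cite{Tsy}. What is new is that the amplifying system is constructed inside \emph{every} model set that fails our condition, and that it works in spite of the offset.

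\subsection{Contributions}

Theorem~\ref{thm:main} classifies column constraints by the dependence of sample complexity on the horizon, under Assumption~\ref{ass}. Theorem~\ref{thm:amp} bounds mean simulation error by equation error without a stability hypothesis. Theorem~\ref{thm:qp} turns this bound into a convex identification method, which needs no excitation condition beyond the offset. We also give extensions to hidden nodes, to networks with few inputs, and to constraints that couple the columns.

\section{Preliminaries and Problem Setup}

\subsection*{Notation}

Superscripts index nodes, $|\cdot|$ is the maximum norm, and vector inequalities hold entrywise. We write $\mathbf e_j$ for the coordinate vectors, $\one$ for their sum, and $\sat_{[r,s]}(y)=\min\{\max\{y,r\},s\}$.

\subsection{Slope Constraints}

A \emph{constraint} is a list $\cC=(C_1,\dots,C_N)$ of compact convex subsets of $\R^N$, each containing zero. The last requirement permits saturation. Let $\cA$ be the set of matrices whose $j$th column lies in $C_j$ for every $j$, and let $L$ be the largest absolute row sum of a matrix in $\cA$.

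\begin{definition}[Model Set]
A function $g:\R\to\R^N$ is \emph{$j$-admissible} if $g(s)-g(r)\in(s-r)C_j$ whenever $s>r$. The set $\cM$ consists of the maps
\begin{equation}\label{eq:gam}
a(x)=\sum_{j=1}^N g_j(x^j)
\end{equation}
in which each $g_j$ is $j$-admissible and $|a(x)|\le1$ for all $x$.
\end{definition}

For $a\in\cM$ and any $x,z$ we have
\begin{equation}\label{eq:secant}
a(z)-a(x)=A(z-x)\quad\text{for some }A\in\cA .
\end{equation}

In the terminology of \cite{RUM}, slope constraints are downstream-separable. With scalar nodes, additive inputs and an input-independent $e$, the implicit models of that paper take the form \eqref{eq:gam} in the coordinates $e(x)$. Its contraction condition places $C_j$ in an $\ell_1$ ball of radius less than one, and its monotonicity condition places $C_j$ in the nonnegative orthant. Recurrent networks with slope-restricted activations correspond to line segments $C_j$.

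\subsection{Network Structure}

There is a positive edge $j\to i$ if $c^i>0$ for some $c\in C_j$, and a negative edge if $c^i<0$ for some $c\in C_j$. Both may be present, and $i=j$ is allowed. The sign of a directed walk is the product of the signs of its edges. A \emph{component} is a strongly connected component of this graph. Its joint spectral radius is
\[
\rho(K)=\lim_{r\to\infty}\ \max_{A_1,\dots,A_r\in\cA}\|A_r^{KK}\cdots A_1^{KK}\|^{1/r},
\]
where $A^{KK}$ is the principal block indexed by $K$.

\begin{definition}[Contracting and Monotone Components]
A component $K$ is \emph{contracting} if $\rho(K)<1$. It is \emph{monotone} if it contains no negative cycle.
\end{definition}

A component is monotone exactly when the blocks $A^{KK}$ all become nonnegative after the signs of some coordinates are reversed; see \cite{Son}.

\begin{definition}[Incoherence]
A pair $(K,K')$ of non-contracting components is \emph{incoherent} if some node of $K$ has both a positive and a negative walk to the same node of $K'$. The \emph{index} $k$ is the largest integer for which there are distinct non-contracting components $K_0,\dots,K_k$ with every pair $(K_{r-1},K_r)$ incoherent. If all components contract, we set $k=0$.
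\end{definition}

By strong connectivity, an incoherent pair has walks of both signs from every node of $K$ to every node of $K'$. The pair $(K,K)$ is incoherent exactly when $K$ is not monotone.

The following condition is used only for lower bounds.

\begin{assumption}\label{ass}
Every non-contracting component $K$ has $\rho(K)>1$ and contains a node with a positive self-loop.
\end{assumption}

If all the sets $C_j$ are multiplied by a common positive factor, the first requirement fails for at most $N$ values of that factor.

\subsection{Problem Statement}

An \emph{experiment} of horizon $H$ is generated as follows. The tuple $(x_0,u_0,\dots,u_{H-1})$ is drawn from a distribution $\cD$ on $[-1,1]^{N(H+1)}$. The offset $h$ is drawn independently and uniformly from $[-\sigma,\sigma]^N$, where $0\le\sigma\le1$. The system \eqref{eq:sys} is then run, and $u$, $h$ and the states are recorded. All states lie in $[-3,3]^N$.

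An estimator receives $n$ independent experiments, together with $(x_0,u,h)$ for a new one. It returns a prediction $\hat x$ of the new trajectory, with mean simulation error
\[
J=\frac1{NH}\sum_{t=1}^H\sum_{i=1}^N\E|\hat x_t^i-x_t^i| .
\]
Let $n(H,\gamma)$ be the least $n$ such that, for every $\cD$, some estimator has $J\le\gamma$ for all $a\in\cM$. The estimator may be randomized, may know $\cD$, and need not use a model from $\cM$. Our objective is to determine how $n(H,\gamma)$ grows with $H$.

\section{Classification of Behavioral Constraints}

In this section we state the classification and the error bound on which its positive part rests.

\subsection{Dependence on the Horizon}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. There are positive constants $c,\sigma_0,\gamma_0,H_0$ depending only on $\cC$, and a constant $C$ depending on $\cC$ and $\sigma$, such that for $0<\sigma\le\sigma_0$, $0<\gamma\le\gamma_0$ and $H\ge H_0$ the sample complexity is:
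\begin{enumerate}[(a)]
\item \textbf{bounded} if every non-contracting component is monotone and $k=0$:
\[ n(H,\gamma)\le C/\gamma^2; \]
\item \textbf{polynomial} if every non-contracting component is monotone and $k\ge1$:
\[ cH/\log H\le n(H,\gamma)\le CH^k/\gamma^2; \]
\item \textbf{exponential} if some component is neither contracting nor monotone:
\[ e^{cH}\le n(H,\gamma)\le e^{CH}/\gamma^2 . \]
\end{enumerate}
If instead $\sigma=0$, then $n(H,\gamma)\le C/\gamma^2$ when all components contract, and $n(H,\gamma)\ge e^{cH}$ otherwise.

The upper bounds in (a)--(c) hold for every $\sigma\in(0,1]$ and without Assumption~\ref{ass}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Case (b) cannot occur in a strongly connected network. Under the hypotheses of the theorem, the two properties singled out in \cite{RUM} are then the only ones that avoid exponential cost, and either one is enough. The statement for $\sigma=0$ shows that a purely worst-case analysis detects only contraction.

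\subsection{From Equation Error to Simulation Error}

Fix a continuous model $a$, an initial state and an input sequence. An \emph{$\eps$-record} is a sequence $z$ with $z_0=x_0$ and
\[
|z_{t+1}-a(z_t)-u_t-h|\le\eps\quad\text{for all }t .
\]
Let $W_t^i(h)$ be the largest value of $|z_t^i-x_t^i|$ over all $\eps$-records, where $x$ solves \eqref{eq:sys}. The equation errors may thus depend on $h$ in any way, and the record need not come from a system in $\cM$.

\begin{theorem}\label{thm:amp}
Let $0<\sigma\le1$.
\begin{enumerate}[(a)]
\item Let $a:\R^N\to[-1,1]^N$ be continuous and order-preserving, and let $h=\bar h\one$ with $\bar h$ uniform on $[-\sigma,\sigma]$. Then for all $i$ and $t$,
\begin{equation}\label{eq:mono}
\E W_t^i\le2(1+1/\sigma)\,\eps .
\end{equation}
\item Let $a\in\cM$ and let $h$ be uniform on $[-\sigma,\sigma]^N$. Then
\begin{equation}\label{eq:amp}
\E W_t^i\le\Gamma\eps\quad\text{for all $i$ and }t\le H
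\end{equation}
with $\Gamma=(1+L)^H$. If every non-contracting component is monotone, \eqref{eq:amp} holds with $\Gamma=CH^k$, where $C$ depends only on $\cC$ and $\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:amp}.
\end{proof}

\begin{remark}
The bound \eqref{eq:mono} does not involve the horizon, the number of nodes or a Lipschitz constant. If every node of a bounded monotone model is uniformly accurate to within $\eps$, the connected model satisfies it. The monotone models that diverge in the experiments of \cite{RUM} are polynomial, and so lack the required boundedness.
\end{remark}

\section{Distributed Identification}

In this section we give the estimator that achieves the upper bounds. Throughout, $\Gamma$ is any constant for which \eqref{eq:amp} holds for all $a\in\cM$, all $(x_0,u)$ and all $\eps$. When the sets $C_j$ are nonnegative, the experiments may use the common offset of Theorem~\ref{thm:amp}(a), with $\Gamma=2(1+1/\sigma)$.

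\subsection{A Convex Program}

Divide $[-3,3]$ into $m$ equal intervals. Consider the models in $\cM$ whose functions $g_j$ are affine on each interval and constant beyond the endpoints. Such a model $a_\theta$ depends linearly on a vector $\theta$ of $p=N+m|\mathcal E|$ parameters, where $\mathcal E$ is the set of ordered pairs joined by an edge: one constant per node and $m$ slopes per pair. The admissible parameters form a compact convex set $\Theta$.

We allow measurements $\tilde x_t$ with $\tilde x_0=x_0$ and $|\tilde x_t-x_t|\le\nu$. The experiments, including their noise, are independent and identically distributed. Put $\tau=3L/m+(1+L)\nu$ and solve
\begin{equation}\label{eq:qp}
\begin{split}
&\min_{\theta\in\Theta}\ \|\theta\|_2^2\\
&\ \text{s.t. }\ |\tilde x_{t+1}-a_\theta(\tilde x_t)-u_t-h|\le\tau ,
\end{split}
\end{equation}
with one constraint for every step of every experiment.

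\begin{theorem}\label{thm:qp}
If the true system lies in $\cM$, then \eqref{eq:qp} is feasible. The simulation $\hat x$ of its solution on a new experiment satisfies, for all $i$ and $t\le H$,
\[
\E|\hat x_t^i-x_t^i|\le\Gamma\tau+\nu+\frac{2(p+1)}{n+1}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:qp}.
\end{proof}

The data constraints and the bound $|a_\theta|\le1$ separate by rows, and the slope constraints separate by columns. The upstream/downstream splitting of \cite{RUM} therefore applies to \eqref{eq:qp}. If each $C_j$ is a product of intervals, as for monotonicity with a slope bound on each edge, the problem splits into $N$ independent quadratic programs and no parameters are exchanged.

\subsection{Hidden Nodes and Stochastic Noise}

The same constant $\Gamma$ controls identification from partial, noisy measurements. Here we make no claim of computational efficiency.

\begin{proposition}\label{prop:net}
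Let the true system lie in $\cM$. Suppose that only some nodes are measured, with noise bounded by one and of zero mean given $(x_0,u,h)$, which remain known. Let $\mathcal F$ be a finite $\eps$-net of $\cM$ in the uniform norm on $[-3,3]^N$. The member of $\mathcal F$ with least empirical squared simulation error has mean squared simulation error, averaged over the measured nodes and times, at most
\[
2\Gamma\eps+13\sqrt{\log(2|\mathcal F|)/n}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ext}.
\end{proof}

Nets with $\log|\mathcal F|=O(1/\eps)$ exist \cite{KT}, so $O(\Gamma/\gamma^3)$ experiments give mean squared error $\gamma$.

\section{Discussion}

\subsection{Networks with Few Inputs}

In a traffic network, inputs enter only at the boundary. An offset at a few nodes is enough if strictly positive couplings pass it on.

\begin{proposition}\label{prop:few}
Let $a:\R^N\to[-1,1]^N$ be order-preserving and $L$-Lipschitz. Apply a common offset $\bar h$, uniform on $[-\sigma,\sigma]$ with $0<\sigma\le1$, only at the nodes of a set $U$. Suppose that each $i\notin U$ has a parent $\pi(i)$ such that $a^i$ has slope at least $\mu\in(0,1]$ in $x^{\pi(i)}$ on $[-4,4]^N$. Suppose also that following parents leads to $U$ in at most $D$ steps. Then $\E W_t^i\le C\eps$ for all $i$ and $t$, where $C$ depends only on $L,\mu,D$ and $\sigma$.
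\end{proposition}
\begin{proof}
See Appendix~\ref{app:ext}.
\end{proof}

\subsection{Constraints That Are Not Separable}

For strongly connected networks, the conclusion does not depend on additivity or on separability by columns, provided the model may depend on one further measured input $v_t\in[0,1]$, drawn with $u$ from $\cD$. This covers, for example, bounds on row sums or on the spectral norm.

\begin{proposition}\label{prop:gen}
Let $\cA$ be a compact convex set of matrices that is closed under replacing a column by zero. Suppose that the graph of the sets $C_j=\cA\mathbf e_j$ is strongly connected and has a positive self-loop, and that the joint spectral radius $\rho$ of $\cA$ is not one. Take as model set all maps $a(x,v)$ that are bounded by one, are $1$-Lipschitz in $v$, and satisfy \eqref{eq:secant} for each $v$. For sufficiently small $\sigma,\gamma>0$, the number $n(H,\gamma)$ is bounded in $H$ if $\rho<1$ or there is no negative cycle. Otherwise it grows at least exponentially.
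\end{proposition}
\begin{proof}
See Appendix~\ref{app:ext}.
\end{proof}

\subsection{Limitations}

Our bounds concern the mean error at each time, rather than the largest error along a trajectory. Training and test experiments have the same horizon and distribution. The lower bounds use specially designed inputs, and their constants may be very small.

Two parts of the classification remain open. We have no lower bounds for constraints that violate Assumption~\ref{ass}, in particular when $\rho(K)=1$. In case (b), the dependence on $H$ is determined up to a logarithm when $k=1$, but we do not know the exact degree when $k\ge2$.

\section{Examples}

\subsection{A Single Node}

For $N=1$, the constraints $C_1=[-0.9,0.9]$ and $C_1=[0,100]$ both have bounded sample complexity. The constraint $C_1=[-0.01,1.01]$ is close to enforcing both properties, yet its sample complexity is exponential.

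The switch $a(x)=\sat_{[-1,1]}(2x)$, with $x_0=0$ and $u=0$, shows that the main term of \eqref{eq:mono} is sharp. If $0<|h|<\eps\le\sigma$, a constant equation error drives the record to the opposite saturation from the solution. Hence $\liminf_t\E W_t^1\ge2\eps/\sigma$.

\subsection{A Feedforward Loop}

Let nodes $1$ and $3$ have self-slopes in $[0,2]$. Let the edges $1\to2$ and $1\to3$ have slopes in $[0,1]$, and let $2\to3$ have slopes in $[-1,0]$. Every component is monotone, but $k=1$. The number of experiments therefore grows linearly in $H$, up to a logarithm. It becomes bounded if any one of these three edges changes sign, or if either self-slope is restricted to $[0,0.9]$.

\section{Conclusion}

We have classified non-degenerate column constraints on saturating networks by the cost of identification for long-term simulation, when inputs carry a small random offset. In this setting monotonicity prevents the accumulation of errors without any help from stability. In a strongly connected network, contraction is the only alternative. When components of the two kinds are combined, the cost stays bounded exactly when no two non-contracting components are joined by walks of opposite signs.

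\appendix

\subsection{Proof of Theorem~\ref{thm:amp}}\label{app:amp}

\emph{Part (a).} Write $x_t(h)$ for the solution with offset $h$, and let $z$ be an $\eps$-record. If $z_t\le x_t(h+\eps\one)$, then
\[
z_{t+1}\le a(z_t)+u_t+h+\eps\one\le x_{t+1}(h+\eps\one).
\]
By induction and symmetry,
\begin{equation}\label{eq:sandwich}
x_t(h-\eps\one)\le z_t\le x_t(h+\eps\one).
\end{equation}
The solution $x(h)$ is itself a record. Hence
\[
W_t^i\le2\eps+\varphi(\bar h+\eps)-\varphi(\bar h-\eps),
\]
where $\varphi(s)=a^i(x_{t-1}(s\one))\in[-1,1]$. The integral of the last difference over $[-\sigma,\sigma]$ is
\[
\int_{\sigma-\eps}^{\sigma+\eps}\varphi-\int_{-\sigma-\eps}^{-\sigma+\eps}\varphi\le4\eps .
\]
Division by $2\sigma$ gives \eqref{eq:mono}.

\emph{Part (b).} By \eqref{eq:secant}, the error $\Delta=z-x$ obeys
\begin{equation}\label{eq:err}
\Delta_{t+1}=A_t\Delta_t+d_t,\qquad A_t\in\cA,\quad|d_t|\le\eps .
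\end{equation}
This gives $\Gamma=(1+L)^H$.

Now let every non-contracting component be monotone. The \emph{level} of node $i$ is the largest $l$ for which there are distinct non-contracting components $K_0,\dots,K_l$, with consecutive pairs incoherent, such that $K_l$ contains or reaches $i$. If no non-contracting component contains or reaches $i$, its level is $-1$. Levels are at most $k$ and do not decrease along edges.

We claim that $W_t^i\le C\eps$ for every $h$ at level $-1$, and that $\E W_t^i\le CH^l\eps$ at level $l\ge0$. We use induction over the components in topological order, enlarging $C$ at each step.

\emph{Contracting component $K$.} Let $P$ be the set of nodes outside $K$ with an edge into $K$. Products of $r$ blocks $A^{KK}$ have norm at most $B\alpha^r$, for some $B$ and $\alpha<1$. By \eqref{eq:err}, for $i\in K$,
\[
W_t^i\le B\sum_{r<t}\alpha^{t-1-r}\Big(\eps+L\sum_{j\in P}W_r^j\Big).
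\]
No node of $P$ has a higher level than $i$, so the claim follows.

\emph{Non-contracting component $K$, of level $l$.} Fix $b\in K$, and let $S\supseteq K$ be the set of nodes of level $l$ that reach $b$. For $j\in S$, all walks from $j$ to $b$ have the same sign. To see this, take a chain $K_0,\dots,K_l$ for $j$. Walks of both signs would make $(K_l,K)$ incoherent. If $K_l=K$, this contradicts monotonicity of $K$. If $K_l\ne K$, it extends the chain and contradicts the level of $K$.

Call the common sign $s_j$. An edge $j\to i$ within $S$ then has sign $s_is_j$. We replace $x^j$ by $s_jx^j$ for $j\in S$, which preserves the bound on $a$ and the law of $h$. All edges within $S$ are now positive.

Let $P$ be the set of nodes outside $S$ with an edge into $S$. These nodes have level below $l$, so they cannot be reached from $S$. Thus neither $x^P$ nor
\[
\eta=\eps+L\max_{j\in P,\ r<H}W_r^j
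\]
depends on $h^S$, where an empty maximum is zero.

Regard $x^P$ as a given input to the order-preserving subsystem $S$. The restriction of any $\eps$-record to $S$ is an $\eta$-record of this subsystem. The argument for \eqref{eq:sandwich} gives, for $i\in S$,
\[
W_t^i\le x_t^i(h+\eta\one_S)-x_t^i(h-\eta\one_S),
\]
where $\one_S$ is the indicator vector of $S$. Condition on the offsets outside $S$. The laws of $h\pm\eta\one_S$ are at total variation distance at most $N\eta/\sigma$. Since $|a|\le1$, we obtain
\[
\E W_t^i\le2(1+N/\sigma)\,\E\eta .
\]
If $l=0$, then $\eta\le C\eps$ for every $h$. If $l\ge1$, bounding the maximum by a sum gives $\E\eta\le\eps+LNH\cdot CH^{l-1}\eps$. This proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:qp}}\label{app:qp}

Interpolate the true functions $g_j$ at the knots. The slopes of the interpolants lie in $C_j$. Each value of the resulting model is a convex combination of values of $a$, so its parameter lies in $\Theta$. It differs from $a$ by at most $3L/m$ on $[-3,3]^N$, and is therefore feasible.

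Next we use the leave-one-out argument of scenario optimization \cite{CC}. Take $n+1$ experiments, with closed convex constraint sets $Z_1,\dots,Z_{n+1}\subseteq\Theta$. Let $\theta^*$ be the point of least norm in their intersection. The convex sets $Z_r\cap\{\|\theta\|_2<\|\theta^*\|_2\}$ have empty intersection. By Helly's theorem, some subfamily of at most $p+1$ of them does too.

Omitting an experiment outside this subfamily leaves the unique solution equal to $\theta^*$, which satisfies the omitted constraint. By exchangeability, a new experiment violates the solution of \eqref{eq:qp} with probability at most $(p+1)/(n+1)$.

If there is no violation, the new measurements form a $\tau$-record of the fitted model, so $|\hat x_t^i-x_t^i|\le W_t^i+\nu$. The fitted model is independent of the new experiment, so \eqref{eq:amp} applies. In all cases $|\hat x_t^i-x_t^i|\le2$. Adding the two contributions proves the theorem. \qed

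\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For the upper bounds, apply Theorems~\ref{thm:amp}(b) and~\ref{thm:qp} with $\nu=0$, $m=1+\lfloor6L\Gamma/\gamma\rfloor$ and $n=\lceil4(p+1)/\gamma\rceil$. If all components contract, every node has level $-1$, so the bound also holds for $\sigma=0$.

For the lower bounds we first construct time-varying systems, and convert them into members of $\cM$ afterwards. A \emph{schedule} is a system
\[
x_{t+1}=\sum_jg_{j,t}(x_t^j)+u_t+h,\qquad x_0=0,\quad|h|\le\eta,
\]
with $j$-admissible $g_{j,t}$ and $\eta\le1/4$. The functions and inputs are not required to be bounded by one. Column $j$ is \emph{off} at time $t$ if $g_{j,t}=0$. Columns are off and inputs are zero unless specified.

A \emph{stage} is a block of consecutive steps. The symbol $\delta$, with any decoration, denotes a linear function of $h$ determined by the matrices used in a stage. Each construction uses finitely many such functions, independently of $H$. We can therefore make all of them as small as we wish by choosing $\eta$ last.

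Call the $(i,j)$ entry of a product of matrices from $\cA$ a \emph{gain} from $j$ to $i$. It is unchanged if all columns except $j$ of the rightmost factor are set to zero. Once this is done, concatenating products multiplies their gains. In particular, every walk yields a nonzero gain with the same sign and length.

\begin{lemma}[Amplification]\label{lem:amp}
Let $\rho(K)>1$, $b\in K$ and $G>0$. For each nondecreasing $1$-Lipschitz $\varphi$ there is a stage, with all columns outside $K$ off, that maps $y=x^b$ to
\[
x^b=G\varphi(y)+\delta .
\]
Its steps after the first are linear and do not depend on $\varphi$.
\end{lemma}
\begin{proof}
Use only matrices whose columns outside $K$ vanish. Since $\rho(K)>1$, the gains between some two nodes of $K$ are unbounded. Composing with fixed walks from $b$ and to $b$, and then squaring, gives arbitrarily large positive gains from $b$ to $b$. We may take the rightmost factor to be $c\mathbf e_b^\top$ and shrink it until the gain is $G$. Run these matrices, replacing the first step by $c\varphi(x^b)$.
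\end{proof}

With $G=2$ we obtain the \emph{doubling stage}
\begin{equation}\label{eq:double}
y\mapsto2\sat_{[-1,1]}(y)+\delta_1 .
\end{equation}

\begin{lemma}[Folding]\label{lem:fold}
Suppose that $b$ has a positive self-loop and that there are walks of both signs from $b$ to $b'$. There is $s_0>0$ such that, for each $s_0$-Lipschitz $F$, some stage maps $y=x^b$ to
\[
x^{b'}=F(y+\delta)+\delta' .
\]
Suppose further that $b'\ne b$ has a positive self-loop and lies in a monotone component. Then there are constants $\beta>0$ and $\kappa'$ such that, for each nondecreasing $1$-Lipschitz $\varphi$, some stage maps $(y,z)=(x^b,x^{b'})$ to
\begin{equation}\label{eq:fold}
x^{b'}=\beta\varphi(z)+F\big(y+\kappa'\varphi(z)+\delta\big)+\delta' .
\end{equation}
\end{lemma}
\begin{proof}
Pad the shorter walk with the self-loop, so that both have length $\ell$. The function $P=(A_\ell\cdots A_1)^{b'b}$ on $\cA^\ell$ then takes both signs. It is affine in each column of each factor.

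Choose $X,Y$ in the relative interior of $\cA^\ell$ with $P(X)>0>P(Y)$. Pass from $X$ to $Y$ by changing one column at a time. The value of $P$ at each intermediate point is a polynomial in $(X,Y)$, and setting $Y=X$ shows that it is not identically zero. After a small perturbation of $(X,Y)$, all these values are nonzero.

The sign of $P$ therefore changes strictly when a single column is changed, say column $j$ of $A_r$. Fix the other columns. Set this one to the point $c^0$ of the segment at which $P=0$, and choose a nonzero $d$ along the segment with $c^0\pm d\in C_j$. All columns remain in the relative interiors of their sets. Put
\[
\kappa=(A_{r-1}\cdots A_1)^{jb},\qquad\mu=(A_\ell\cdots A_{r+1}d)^{b'} .
\]
The derivative of $P$ along $d$ is $\mu\kappa$, so $s_0=|\mu\kappa|$ is positive. In particular, $j=b$ if $r=1$.

Run $A_1,\dots,A_\ell$, with only column $b$ on in the first step. At step $r$, use in column $j$ the admissible function
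\[
s\mapsto c^0s+d\,F(s/\kappa)/\mu .
\]
Its argument is $\kappa(y+\delta)$. The linear part contributes $Py+\delta'=\delta'$ to the output, and the added term contributes $F(y+\delta)$.

For \eqref{eq:fold}, also use $A_1\mathbf e_{b'}\varphi(z)$ in the first step. The same calculation applies with $\beta=(A_\ell\cdots A_1)^{b'b'}$. This entry is a sum over closed walks at $b'$, and no term is negative. The function $c\mapsto c^{b'}$ is nonnegative and not identically zero on $C_{b'}$, so it is positive on the relative interior. The walk that stays at $b'$ thus contributes a positive term, and $\beta>0$.
\end{proof}

We now describe how unknown information enters a schedule. Fix a node $b$ and $c\in C_b$ with $c^b>0$. Divide $[0,1]$ into $M\ge2$ equal cells. For $\omega\in\{-1,1\}^M$, let $w_\omega$ vanish outside $[0,1]$, and on cell $q$ let
\[
w_\omega(s)=\omega_q\min\{\dist(s,\mathbb Z/M),\,1/(4M)\}.
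\]
Each experiment draws one number $\xi$, uniform on $[0,1]$. Any other random numbers in its input are called \emph{seeds}. They are independent of each other and of $(\xi,h)$.

A \emph{probe} with seed $\zeta$ has two steps. The first has input $\xi\mathbf e_b$, so that $x^b=\xi+h^b$. The second uses the admissible function $c\,(s+w_\omega(s))/2$ in column $b$, with input $(\zeta-c^b\xi/2)\mathbf e_b$. If $\xi+h^b$ lies in the middle half of cell $q$, the result is
\begin{equation}\label{eq:probe}
x^b=\zeta+\delta_0+\omega_q\eps,\qquad\eps=c^b/(8M).
\end{equation}
All probes in one experiment evaluate $w_\omega$ at the same point.

\begin{lemma}[Reduction]\label{lem:red}
Fix $\eta,c_0>0$ and $R\ge1$. Suppose that a schedule of length $H$ depends on $\omega$ only through probes, and has these properties for all $\omega$ and $|h|\le\eta$:
\begin{enumerate}[(i)]
\item the number of distinct functions $g_{j,t}$, their values at zero, the inputs and the states are all bounded by $R$;
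\item if $\xi+h^b$ lies in the middle half of cell $q$, then with probability at least $c_0$ over the seeds, the trajectories $x^\pm$ for $\omega_q=\pm1$ satisfy $\sum_{t}|x_t^+-x_t^-|\ge c_0H$.
\end{enumerate}
Then $n(H,\gamma)>M/2$ for $0\le\sigma\le\sigma_0$ and $\gamma\le\gamma_0$, where $\sigma_0,\gamma_0>0$ depend only on $\cC,\eta,c_0$ and $R$.
\end{lemma}
\begin{proof}
Number the functions used in column $j$ as $g_j^{(1)},g_j^{(2)},\dots$. Define a continuous function $G_j$ by
\[
G_j(3Rl+s)=g_j^{(l)}(s)+\text{const}_{j,l},\qquad|s|\le R,
\]
with $\text{const}_{j,1}=0$ and with $G_j$ locally constant outside these windows. It is $j$-admissible. The constants do not depend on $\omega$, since $w_\omega(\pm R)=0$.

Add $3Rl$ to $x_t^j$ whenever function $l$ is scheduled at $(j,t)$. The shifted states solve the time-invariant system with map $\sum_jG_j$, after a deterministic correction to the input that does not depend on $\omega$. The map, inputs and initial state are bounded by a constant $1/\lambda$, with $\lambda\le1$. Multiplying by $\lambda$ gives experiments on
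\[
a_\omega(x)=\lambda\sum_jG_j(x^j/\lambda)\in\cM ,
\]
with offset $\lambda h$ and a distribution $\cD$ that does not depend on $\omega$. Take $\sigma_0=\lambda\eta$.

Draw $\omega$ uniformly and let $n\le M/2$. Since $|h^b|\le1/4$, the range of $\xi+h^b$ contains at least $M/2$ whole cells. The test experiment thus probes the middle half of a cell with probability at least $1/4$. Each training experiment probes that cell with probability at most $1/M$. With probability at least $1/8$, the test therefore probes the middle half of a cell $q$ that was not probed in training.

On this event, condition on all inputs, all offsets and all signs other than $\omega_q$. The training data do not depend on $\omega_q$, which is still uniform. The expected error of any prediction is at least half the distance between $x^+$ and $x^-$. By (ii), the average of $J$ over $\omega$ is at least $\lambda c_0^2/(16N)$. Any smaller positive $\gamma_0$ will do.
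\end{proof}

It remains to construct three schedules. In each, the stages come from a fixed finite list, apart from the single function used in probes. Each repetition passes through a bounded function, so property (i) holds with $R$ independent of $H$. We verify (ii), taking $H$ large.

\emph{No offset.} Let $\sigma=0$, so that only $h=0$ need be considered in Lemma~\ref{lem:red}. Let $b$ have a positive self-loop in a non-contracting component. Run a probe with $\zeta=0$ and then repeat \eqref{eq:double}. The two values $\pm\eps$ double until their modulus is at least one, and remain separated thereafter. This takes at most $H/2$ steps for some $M$ exponential in $H$, which proves the claim for $\sigma=0$.

\emph{Case (c).} Let $b$ have a positive self-loop in a component that is neither contracting nor monotone. Put $\Lambda(y)=2\dist(y,\mathbb Z)$. Apply Lemma~\ref{lem:fold} with $b'=b$ and $F=s_0\Lambda/2$, followed by Lemma~\ref{lem:amp} with $G=2/s_0$ and $\varphi(y)=y$. This gives a stage, of length $\ell$ say, that acts as
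\begin{equation}\label{eq:tent}
y\mapsto\Lambda(y+\delta)+\delta' .
\end{equation}
Let $T=\lfloor H/(3\ell)\rfloor$ and $M=\lceil c^b2^T\rceil$, so that $1/16<2^T\eps\le1/8$. Run a probe with $\zeta$ uniform on $[-1/2,1/2]$, followed by $T$ copies of \eqref{eq:tent}.

Let $\bar y_r$ be the orbit of $\bar y_0=\zeta+\delta_0$ under \eqref{eq:tent}. For each fixed $h$, every $\bar y_r$ is uniform on an interval of length one. The probability that $\bar y_r+\delta$ is within $2^r\eps$ of a corner of $\Lambda$, for some $r<T$, is therefore at most
\[
\sum_{r<T}4\cdot2^r\eps\le1/2 .
\]
Outside this event, the two orbits starting from \eqref{eq:probe} end at $\bar y_T\pm2^T\eps$, in some order.

In the last step, add to node $b$ a further seed $\zeta'$, uniform on $[-2,1]$. For $|\delta'|\le1/2$, we have $|\bar y_T+\zeta'|\le1/32$ with conditional probability $1/48$. The two values then have opposite signs and modulus at least $1/32$. Fill the rest of the horizon with doubling stages, which preserve this property when $|\delta_1|\le1/32$. This proves (ii), and Lemma~\ref{lem:red} gives the exponential bound.

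\emph{Case (b).} Let $(K,K')$ be an incoherent pair of distinct monotone components, and let $b\in K$ and $b'\in K'$ have positive self-loops. There is no edge from $K'$ to $K$. Write $y=x^b$ and $z=x^{b'}$. We use $K$ to make many fine comparisons, and $K'$ to remember whether any of them was close.

For a constant $Z$ chosen below, call $z$ \emph{low} if $z\le Z/4$ and \emph{high} if $z\ge3Z/4$. Initially $z=0$ is low. Put
\[
\varphi_Z(z)=\sat_{[0,Z/2]}(z-Z/4).
\]
The \emph{holding stage} is the stage of Lemma~\ref{lem:amp} in $K'$ with $G=2$ and $\varphi=\varphi_Z$. Choose $T$ with $2\le2^T\eps<4$. A \emph{round} has three phases.

\emph{Phase 1.} In $K$, run a probe with a fresh seed $\zeta$, uniform on $[-1/2,1/2]$, and then $T$ doubling stages. At the same time, repeat the holding stage in $K'$. A bounded number of idle steps before the probe makes the two finish together.

The columns of $K'$ do not affect $K$. The columns of $K$ disturb $K'$, but their outputs are bounded independently of $Z$ and $T$. Each holding stage therefore produces $2\varphi_Z(z)$ up to an error of at most some $B$, independent of $Z$ and $T$. If $Z\ge4B$, low stays low and high stays high.

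\emph{Phase 2.} Apply \eqref{eq:fold} with $\varphi=\varphi_Z$ and
\[
F(y)=s_0\sat_{[0,1/4]}(3/4-|y|).
\]
This function is nonnegative, equals $f_0=s_0/4$ for $|y|\le1/2$, and vanishes for $|y|\ge3/4$. Fix $Z=\max\{4B,2f_0/\beta\}$.

\emph{Phase 3.} Apply Lemma~\ref{lem:amp} in $K'$ to obtain
\[
z\mapsto(2Z/f_0)\sat_{[0,f_0/2]}(z-f_0/4)+\delta'' .
\]

Choose $\eta$ so that $|\delta_0|,|\delta_1|,|\delta|\le1/8$, $|\delta'|\le f_0/4$ and $|\delta''|\le Z/4$. Let $y_T$ be the value of $y$ after Phase 1. A round then acts as follows:
\begin{itemize}
\item a high $z$ stays high;
\item a low $z$ becomes high if $|y_T|\le3/8$;
\item a low $z$ stays low if $|y_T|>1$.
\end{itemize}
Indeed, the output of Phase 2 is at least $3f_0/4$ in the first two cases, and at most $f_0/4$ in the third.

Under \eqref{eq:double}, the quantity $y+\delta_1$ doubles as long as $|y|\le1$, and the condition $|y|>1$ persists once it holds. Put $D=\zeta+\delta_0+\delta_1$. For $\omega_q=\pm1$ it follows that
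\begin{align*}
2^T|D\pm\eps|\le1/4&\implies|y_T|\le3/8,\\
2^T|D\pm\eps|\ge2&\implies|y_T|>1 .
\end{align*}
Call a round \emph{quiet} if $|D|\ge2\eps$. A quiet round leaves a low $z$ low for both signs. Call it \emph{decisive} if $|D+\eps|\le\eps/16$. A decisive round raises a low $z$ when $\omega_q=1$, and leaves it low when $\omega_q=-1$.

The variable $D$ is uniform on a unit interval containing $[-1/4,1/4]$. For $\eps\le1/8$, the two kinds of round thus have probabilities $1-4\eps$ and $\eps/8$. Run $Q=\lceil1/(8\eps)\rceil$ rounds. One is decisive and all the others are quiet with probability
\[
Q\,\frac{\eps}{8}\,(1-4\eps)^{Q-1}\ge\frac1{64}\cdot\frac12 .
\]
On this event, $z$ ends high for one sign and low for the other.

The rounds take $O(M\log M)$ steps, which is at most $H/2$ when $M$ is a small multiple of $H/\log H$. Fill the remaining time with holding stages. After each of them, the two trajectories differ by at least $Z/2$. This proves (ii), and Lemma~\ref{lem:red} completes the proof. \qed

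\subsection{Proofs of Propositions~\ref{prop:net}--\ref{prop:gen}}\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
The trajectory of the net element closest to the true system is an $\eps$-record of that system. Simulation errors are at most two, so the mean squared error of this element is at most $2\Gamma\eps$. For each element, the empirical criterion is an average of $n$ independent variables in $[0,9]$. Its expectation is the mean squared error plus a constant common to all elements. By Hoeffding's lemma, the expected largest deviation over $\mathcal F$ is at most $9\sqrt{\log(2|\mathcal F|)/(2n)}$. The empirical minimizer loses at most twice this amount.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Let $d(i)\le D$ be the number of steps from $i$ to $U$. Put
\[
s^i=\eps\sum_{r=1}^{D-d(i)}\mu^{-r},\qquad
\eta=\eps\mu^{-D}\sum_{r=0}^D(L^r+\mu^{-r}).
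\]
Since $W_t^i\le2+\eps$, we may assume $\eta\le1$. All states below then lie in $[-4,4]^N$.

For $t\le D+1$, any record satisfies $|z_t-x_t(\bar h)|\le\eps\sum_{r=0}^DL^r$. Induction on $d(i)$ gives $x_t^i(\bar h+\eta)-x_t^i(\bar h)\ge\mu^{d(i)}\eta$ for $t>d(i)$. Hence
\[
x_t(\bar h+\eta)\ge z_t+s
\]
at $t=D+1$. This inequality persists. At a node of $U$ the extra offset supplies $\eta\ge s^i+\eps$, and at any other node the parent supplies $\mu s^{\pi(i)}=s^i+\eps$. Symmetrically, $x_t(\bar h-\eta)\le z_t-s$. Averaging as in Theorem~\ref{thm:amp}(a) gives $\E W_t^i\le2(1+1/\sigma)\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
For a single component, the proof of Theorem~\ref{thm:amp}(b) uses only \eqref{eq:secant} and $|a|\le1$, and allows $a$ to vary with time. If $\rho<1$ or there is no negative cycle, it gives a constant $\Gamma$ independent of $H$. Finite nets on $[-3,3]^N\times[0,1]$ exist by the Arzel\`a--Ascoli theorem, so the proof of Proposition~\ref{prop:net} bounds $n(H,\gamma)$ uniformly in $H$.

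Otherwise, use the schedule for case (c). The probe and Lemma~\ref{lem:amp} need only matrices from $\cA$ with columns removed or shrunk. By convexity, $\cA$ contains every matrix whose $j$th column lies in $C_j/N$ for each $j$. We apply Lemma~\ref{lem:fold} to these smaller sets, which have the same signed graph. Every step map then satisfies \eqref{eq:secant}.

Precede each of these finitely many maps by coordinatewise saturation at $\pm R$. This makes them bounded, and preserves \eqref{eq:secant} because $\cA$ is closed under shrinking columns. Assign them to equally spaced values of $v$ and interpolate linearly. After rescaling, this gives a member of the model set that follows the schedule for a deterministic sequence $v_t$. The last two paragraphs of the proof of Lemma~\ref{lem:red} now apply unchanged.
\end{proof}

\end{document}
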